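# Random Reshuffling Beyond Euclidean Geometry: Last-Iterate Rates That Separate Dual Averaging from Mirror Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

Mirror descent and dual averaging have the same rate on Lipschitz convex finite sums when the components are sampled independently. We show that Random Reshuffling (RR) separates them. With $n$ components, $K$ epochs and one stepsize per epoch, the last iterate of constrained mirror descent has worst-case error $\widetilde\Theta(K^{-1/2})$. A random order is therefore no better than the worst order, however large $n$ is. The last iterate of dual averaging attains $O(K^{-3/2}+\tau(nK)^{-1/2})$ for every mirror map and every convex regularizer, where $\tau$ is the type-2 constant of the dual norm. The term $K^{-3/2}$ is optimal up to a logarithm, so dual averaging needs about $\sqrt n$ epochs to catch up with independent sampling. Both lower bounds hold for the entropy in dimension $O(nK)$, and for all epoch-wise stepsizes up to the inverse Lipschitz constant. For exponentiated gradient with a fixed initial divergence, we show that the optimal $n$-independent term is $\widetilde\Theta(K^{-2})$.

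## 1 Introduction

**Table 1.** Last-iterate bounds on the function value gap for convex $G$-Lipschitz components, in units of $GD$. Here $D^2$ bounds the initial Bregman divergence. MD is mirror descent and DA is dual averaging. A lower-order term in Theorem 4.3 is omitted.

| Geometry | Method | Order | Reference | Rate | $\psi$ |
|---|---|---|---|---|---|
| Any | MD | i.i.d. | Liu & Zhou (2024a) | $O((nK)^{-1/2})$ | general |
| Euclidean | one prox per epoch | Any | Liu & Zhou (2024b) | $O(K^{-1/2})$ | general |
| Euclidean | MD | RR | Liu & Zhou (2025) | $\widetilde O(n^{-1/4}K^{-1/2})$ | general |
| Any | MD | Any | Proposition 4.5 | $O(K^{-1/2})$ | constraint |
| Entropy | MD | RR | **Corollary 4.7** | $\widetilde\Omega(K^{-1/2})$ | polytope |
| Any | DA | RR | **Theorem 4.3** | $O(K^{-3/2}+\tau(nK)^{-1/2})$ | general |
| Entropy | DA | RR | **Corollary 4.7** | $\widetilde\Omega(K^{-3/2})$ | simplex |

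Consider the regularized finite-sum problem
$$\min_{x\in\mathbb R^d}F(x)\triangleq f(x)+\psi(x),\qquad f(x)\triangleq\frac1n\sum_{i=1}^nf_i(x),$$
with convex Lipschitz components. Stochastic methods for this problem are usually analyzed with independent samples. They are usually run with Random Reshuffling (RR), in which each of $K$ epochs visits all components in a fresh random order, and the last iterate is returned.

Liu & Zhou (2024b) proved that the last iterate of the proximal shuffling gradient method converges at rate $K^{-1/2}$ for every order. This is the rate of the full subgradient method, while independent sampling gives $(nK)^{-1/2}$ at the same cost. They asked whether random permutations help, and whether they can close this gap. Liu & Zhou (2025) later obtained a gain of $n^{-1/4}$. Two restrictions remain.

*The geometry is Euclidean.* Problems over the simplex, the $\ell_1$ ball or the spectrahedron call for other mirror maps. The known gains from RR rest on the stability of Euclidean subgradient steps, which is not available for general mirror maps.

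*Only one way of handling $\psi$ has been analyzed.* Mirror descent (MD) restarts its proximal problem from the current point at each step. Dual averaging (DA) accumulates all gradients in a single proximal problem. The choice does not affect the classical rate, so one may expect it to be irrelevant under RR as well.

This leads to the question studied here:

> *For a general mirror map and a general $\psi$, does the last iterate benefit from random reshuffling? If so, after how many epochs is it as good as independent sampling?*

### 1.1 Our Contributions

The answer depends on the method. We determine it for both, up to logarithmic factors.

- **Mirror descent does not benefit.** Entropic MD over a polytope can be as slow under RR as the bound for an arbitrary order, for all large $n$ and all $K$ (Theorem 4.6(a)).
- **Dual averaging does.** With cubically decaying stepsizes, its last iterate attains $K^{-3/2}+\tau(nK)^{-1/2}$ in every geometry and for every $\psi$ (Theorem 4.3). Here $\tau=1$ for the Euclidean norm and $\tau=O(\sqrt{\log d})$ for the $\ell_1$ norm.
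- **The exponent $3/2$ is optimal.** The hard instance uses plain exponentiated gradient (Theorem 4.6(b)). For that algorithm we also find the optimal dependence on the initial divergence (Theorem 4.4).

## 2 Related Work

**Shuffling with Lipschitz components.** The rate $K^{-1/2}$ for incremental subgradient methods goes back to Nedić & Bertsekas (2001). Shamir (2016) analyzed one pass without replacement through uniform convergence, which covers generalized linear models. For general Euclidean problems, Koren et al. (2022) proved $O(n^{-1/4}K^{-1/2})$ for the averaged iterate of RR, and $\Omega(n^{-1/4}K^{-3/4})$ for suffix averages with a constant stepsize. Liu & Zhou (2024b; 2025) proved the last-iterate bounds in Table 1.

**Shuffling with smooth components.** In the Euclidean smooth case, RR is never slower than independent sampling (Liu, 2026). Chen & Zhang (2026) extended this to the last iterate up to logarithms. Like them, we use the fact that a past iterate has the same expected loss at all remaining positions of its epoch.

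**Mirror descent and dual averaging.** See Nemirovski & Yudin (1983) and Beck & Teboulle (2003) for MD, and Nesterov (2009) and Xiao (2010) for DA. Ben-Tal et al. (2001) studied a cyclic mirror method. Qiu et al. (2026) studied RR mirror descent under relative smoothness. In online learning with decreasing stepsizes, MD can have much larger regret than DA (Orabona & Pál, 2018; Fang et al., 2020). That gap comes from weighting past gradients differently. The two methods below use identical weights.

**Techniques.** Using earlier points of the run as comparators is due to Shamir & Zhang (2013), and was developed by Zamani & Glineur (2025) and Liu & Zhou (2024a;b). Our repeated halving of the horizon follows Jain et al. (2021). Our lower bound borrows two ideas. Koren et al. (2022) store the sampling history in the iterate and steer toward points that only the used components penalize. Feldman (2016) uses a packing to keep the dimension small. The new part of our construction sustains this effect through an arbitrary stepsize schedule, with an error that does not shrink polynomially in $n$.

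## 3 Preliminaries

**Notation.** Let $[n]=\{1,\dots,n\}$ and $[a]_+=\max\{a,0\}$. We fix a norm $\|\cdot\|$ on $\mathbb R^d$ with dual norm $\|\cdot\|_*$. The probability simplex is $\Delta$, the indicator function of a set $\mathcal X$ is $\mathrm I_{\mathcal X}$, and $x(J)=\sum_{j\in J}x_j$ for a set $J$ of coordinates. We write $\nabla f_i(x)$ for a fixed choice of subgradient. The symbols $C$, $c$, $\lesssim$ and $\asymp$ involve only absolute constants.

**Assumption 3.1.** Each $f_i:\mathbb R^d\to\mathbb R$ is convex and $G$-Lipschitz with respect to $\|\cdot\|$. The function $\psi$ is proper, closed and convex. The objective $F$ has a minimizer $x_*$, and $F_*\triangleq F(x_*)$.

**Assumption 3.2.** The mirror map $\omega$ is closed and convex. It is finite and 1-strongly convex on $\operatorname{dom}\psi$. It is differentiable at $x_1\in\operatorname{dom}\psi$ and, when MD is used, at every iterate.

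Let $B(z,x)=\omega(z)-\omega(x)-\langle\nabla\omega(x),z-x\rangle$, and let $D>0$ satisfy $B(x_*,x_1)\le D^2$.

Let $\tau\ge1$ be a constant such that all independent mean-zero random vectors satisfy
$$\mathbb E\Big\|\sum_j\xi_j\Big\|_*^2\le\tau^2\sum_j\mathbb E\|\xi_j\|_*^2 .$$
One can take $\tau^2=1/(p-1)$ when $\|\cdot\|=\|\cdot\|_p$ with $1<p\le2$, and $\tau^2=2e\log d$ when $\|\cdot\|=\|\cdot\|_1$ with $d\ge3$ (Dümbgen et al., 2010).

The *entropic setting* means that $\|\cdot\|=\|\cdot\|_1$, $\omega(x)=\sum_jx_j\log x_j$ and $\operatorname{dom}\psi\subseteq\Delta$. Then $B$ is the Kullback–Leibler divergence.

## 4 Shuffling Mirror Descent and Dual Averaging

> **Algorithm 1** (Shuffling MD and DA)
>
> **Input:** $x_1\in\operatorname{dom}\psi$ and stepsizes $\eta_k>0$. Set $\Phi\leftarrow B(\cdot,x_1)$.
>
> **For** $k=1,\dots,K$:
> 1. Generate a permutation $\sigma_k$ of $[n]$ and set $x_k^1=x_k$.
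> 2. **For** $t=1,\dots,n$:
>    - (MD only) $\Phi\leftarrow B(\cdot,x_k^t)$
>    - $\Phi\leftarrow\Phi+\eta_k\big(\langle\nabla f_{\sigma_k^t}(x_k^t),\cdot\rangle+\psi\big)$
>    - $x_k^{t+1}=\arg\min\Phi$
> 3. Set $x_{k+1}=x_k^{n+1}$.
>
> **Return** $x_{K+1}$.

Under RR the permutations are independent and uniform. DA stores one accumulated gradient and one scalar, and both methods solve one proximal problem per step.

**Example 4.1.** If $\omega=\frac12\|\cdot\|_2^2$ and $\psi=0$, both methods are the usual shuffling subgradient method. If $\psi=\mathrm I_{\mathcal X}$, then MD is the projected method and DA is its lazy version.

**Example 4.2.** In the entropic setting with $\psi=\mathrm I_\Delta$, both methods are exponentiated gradient (EG), also known as multiplicative weights.

### 4.1 Last-Iterate Convergence Rates

Write $h_k\triangleq n\eta_k$. All our upper bounds use the schedule
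$$h_k=h\Big(\frac{K-k+1}{K}\Big)^3.\tag{1}$$

**Theorem 4.3.** *Under Assumptions 3.1 and 3.2, run DA with RR and schedule (1), where $h=\frac DG\big(\frac1K+\frac{\tau^2K}n\big)^{-1/2}$. Let $\delta_\psi=[\psi(x_1)-\psi(x_*)]_+$. Then*
$$\mathbb E[F(x_{K+1})-F_*]\lesssim\frac{GD}{K^{3/2}}+\frac{\tau GD}{\sqrt{nK}}+\frac{\delta_\psi}{nK}.$$

The last term vanishes for constraints, and whenever $x_1$ minimizes $\psi$. In that case, DA has the rate of independent sampling up to the factor $\tau$ once $K\ge\sqrt n$. It reaches error $\epsilon GD$ with $O(n\epsilon^{-2/3}+\tau^2\epsilon^{-2})$ subgradients, compared with $O(n\epsilon^{-2})$ from the arbitrary-order rate.

For EG the first term can be sharpened.

**Theorem 4.4.** *Under Assumption 3.1, run EG with RR and schedule (1), where $h=\min\big\{\frac K{G\lambda},\frac{D\sqrt n}{\tau G\sqrt K}\big\}$ and $\lambda=(1+\log n)^2$. Then*
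$$\mathbb E[F(x_{K+1})-F_*]\lesssim\frac{G(1+\lambda D^2)}{K^2}+\frac{\tau GD}{\sqrt{nK}}.$$

For comparison, the arbitrary-order argument of Liu & Zhou (2024b) carries over directly to constrained MD.

**Proposition 4.5.** *Under Assumptions 3.1 and 3.2 with $\psi=\mathrm I_{\mathcal X}$, run MD with any permutations and schedule (1), where $h=D/(G\sqrt K)$. Then $F(x_{K+1})-F_*\lesssim GD/\sqrt K$.*

### 4.2 Lower Bounds

**Theorem 4.6.** *Let $n\ge2000$, $K\ge1$, $G>0$ and $D^2\ge2$. Fix any stepsizes $\eta_1,\dots,\eta_K\in(0,1/G]$. For each statement below, there is an instance in the entropic setting with $d=O(nK)$ and $B(x_*,x_1)\le D^2$ that satisfies Assumptions 3.1 and 3.2. The bound holds under RR for every choice of subgradients.*

*(a) For MD with $\psi=\mathrm I_{\mathcal X}$, where $\mathcal X\subseteq\Delta$ is a polytope,*
$$\mathbb E[F(x_{K+1})-F_*]\ge cG\min\Big\{1,\frac{D^2}{K\log(nK)}\Big\}.$$

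*(b) For EG,*
$$\mathbb E[F(x_{K+1})-F_*]\ge\frac{cG}K\min\Big\{1,\frac{D^2}{K\log(nK)}\Big\}.$$

*In both instances, $x_*$ minimizes every component.*

These bounds depend on $n$ only through a logarithm. No such bound can hold for Euclidean MD, whose error is $\widetilde O(n^{-1/4}K^{-1/2})$ by Liu & Zhou (2025).

Part (b) matches the first term of Theorem 4.4 up to logarithms throughout the range $2\le D^2\le K\log(nK)$. For fixed $D$, EG therefore needs about $n^{1/3}$ epochs to reach the rate $GD/\sqrt{nK}$. Choosing $D^2=K\log(nK)$ gives the following consequence.

**Corollary 4.7.** *For this value of $D$, the expected errors in Theorem 4.6 are at least*
$$\frac{cGD}{\sqrt{K\log(nK)}}\quad\text{for MD},\qquad\qquad\frac{cGD}{K^{3/2}\sqrt{\log(nK)}}\quad\text{for DA}.$$

So among guarantees of the form $GD\cdot\mathrm{rate}(n,K)$, Proposition 4.5 is nearly optimal even under RR. Theorem 4.3 is nearly optimal as well. Its first term is necessary by the corollary, where $\tau=O(\sqrt{\log(nK)})$. The term $GD/\sqrt{nK}$ is necessary already for identical components in Euclidean space (Nemirovski & Yudin, 1983).

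The separation is visible on a single problem. On instance (a) with $D^2=K\log(nK)$, MD has error $\Omega(G)$, while DA tuned as in Theorem 4.3 has error $\widetilde O(G/K+G/\sqrt n)$.

## 5 Proof Idea

**Upper bound.** A regret bound controls the *online* gap, in which each component is evaluated at the point where it was queried. Under RR the true gap of an iterate can be much larger, because the iterate depends on which components have been used. This blocks the usual last-iterate argument, which takes past iterates as comparators.

We use instead the *conditional expectation* $y_k$ of the average iterate of epoch $k$. This point is used only in the analysis. It does not depend on $\sigma_k$, so convexity bounds its true gap by the online gap plus a linear sampling error. If the iterates move by $r$ within the epoch, this error is $\tau Gr/\sqrt n$.

The price of using $y_k$ is the divergence from the starting point of the epoch to $y_k$. Regret bounds control divergences only in the opposite direction. For DA, however, the model $\Phi$ changes slowly, which bounds the price by about $Gh_kr$. Spreading this price over the remaining epochs gives the term $K^{-3/2}$.

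**Lower bound.** A Bregman projection can raise an exponentially small coordinate in one step, so MD has no such bound. Our instance hides a minimizer under weights of size $e^{-\Lambda}$, with $\Lambda\asymp K\log(nK)$.

Early in each epoch, the instance records some used components. It then raises a group of coordinates that only these components penalize. The remaining components are satisfied by this group, so the rest of the epoch makes almost no progress. In the next epoch a new group takes over and the old groups sink. On average, each handover uncovers only $O(\log(nK))$ of the depth $\Lambda$.

Raising a group takes one projection in part (a), and gradient steps of total length $\Lambda$ in part (b). This difference accounts for the factor $K$ between the two bounds.

## 6 Limitation

The lower bounds concern the last iterate, with stepsizes that are fixed in advance, constant within each epoch and at most $1/G$. The instance depends on the schedule and has a nonuniform initial point. Some restriction on the method is necessary, because the first $\sqrt n$ samples of an epoch are nearly independent. For constrained MD, our bounds match when $D^2\asymp K\log(nK)$ but leave a gap for fixed $D$. We also do not settle whether $\tau$ is needed in Theorem 4.3. The threshold $\sqrt n$ is a worst case over geometries, and particular geometries can do better.

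## A Proofs of the Theorems

Throughout, $\mathcal E(x)\triangleq F(x)-F_*$. Sections A.1 and A.2 use Lemma B.1 and its notation. Section A.4 uses the instance of Section B.2.

### A.1 Dual Averaging

We prove that for every $h>0$,
$$\mathbb E\,\mathcal E(x_{K+1})\lesssim\frac{D^2}{hK}+G^2h\Big(\frac1{K^2}+\frac{\tau^2}n\Big)+\frac{\delta_\psi}{nK}.\tag{2}$$
Theorem 4.3 follows by substituting its value of $h$. Define
$$\beta_{(m)}=\min\{\beta_k:k\in[K],\ k>K-m\},\qquad A_m=G^2h\Big(\frac mK\Big)^3\Big(\frac1{m^2}+\frac{\tau^2}n\Big).$$

*Step 1: some epoch has a small online gap.* Since $\|x_1-x_*\|\le\sqrt2D$,
$$U_1(x_*)\le D^2+\eta_1(\delta_\psi+\sqrt2GD)\le2D^2+\eta_1\delta_\psi+h_1\alpha_1.$$
Sum Lemma B.1(a) over all epochs with $z=x_*$. Use $C\sqrt{\alpha(\beta+\alpha)}\le\beta/2+C'\alpha$ and $\sum_kh_k\ge hK/4$. This gives
$$\beta_{(m)}\lesssim\frac{D^2}{hK}+\frac{\delta_\psi}{nK}+\alpha_1\qquad\text{for all }m\ge K.\tag{3}$$

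*Step 2: halving the horizon.* Let $m<K$, and let epoch $k$ attain $\beta_{(2m)}$. If $k>K-m$, then $\beta_{(m)}=\beta_{(2m)}$. Otherwise
$$h_k\asymp h(m/K)^3,\qquad\sum_{j>K-m}h_j\asymp\sum_{j\ge k}h_j\asymp mh_k.$$
Sum Lemma B.1(a) over the epochs $j\ge k$ with $z=y_k$. By Lemma B.1(b), $\beta_j\ge\beta_k$ and $\alpha_j\le\alpha_k$,
$$\sum_{j\ge k}h_j(\beta_j-\beta_k)\le\mathbb EU_k(y_k)+C\sum_{j\ge k}h_j\sqrt{\alpha_k(\beta_j+\alpha_k)}.$$
We have $C\sqrt{\alpha_k(\beta_j+\alpha_k)}\le\frac12(\beta_j-\beta_k)+C'\sqrt{\alpha_k(\beta_k+\alpha_k)}$. Absorb the first part into the left side, and keep only the last $m$ of its nonnegative terms. We obtain
$$\beta_{(m)}-\beta_{(2m)}\lesssim\frac{\mathbb EU_k(y_k)}{mh_k}+\sqrt{\alpha_k(\beta_{(2m)}+\alpha_k)}.\tag{4}$$
By Lemma B.1(c), the right side is at most a constant times $\beta_{(2m)}/m+\sqrt{A_m\beta_{(2m)}}+A_m$. In both cases, therefore,
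$$\sqrt{\beta_{(m)}}\le\Big(1+\frac Cm\Big)\sqrt{\beta_{(2m)}}+C\sqrt{A_m}.\tag{5}$$

*Step 3: the last iterate.* Iterate (5) over the powers of two below $K$. The product of the factors $1+C/m$ is bounded. Since $A_m\le(m/K)A_K$, the sum of the terms $\sqrt{A_m}$ is $O(\sqrt{A_K})$. Together with (3), this bounds $\beta_K=\beta_{(1)}$ by the right side of (2). Finally, Lemma B.1(d) gives $\mathbb E\,\mathcal E(x_{K+1})\lesssim\beta_K+A_1$. ∎

### A.2 Exponentiated Gradient

Let $h\le K/(G\lambda)$. For $\lambda\le m<K$, apply Lemma B.1(e) in (4). Since
$$\frac{\lambda(1+Gh_k)}m\lesssim\kappa_m\triangleq\frac\lambda m+\frac{m^2}{K^2}\le2,$$
we obtain
$$\sqrt{\beta_{(m)}}\le(1+C\kappa_m)\sqrt{\beta_{(2m)}}+C\sqrt{\alpha_1(m/K)^3}.$$
The sum of $\kappa_m$ over the powers of two in this range is bounded.

For $m<\lambda$ we use (5). Over these powers of two,
$$\sum_m\sqrt{A_m}\lesssim\sqrt{G^2h\lambda/K^3}+\sqrt{\alpha_1}\le\sqrt G/K+\sqrt{\alpha_1}.$$
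Step 3 above now gives
$$\mathbb E\,\mathcal E(x_{K+1})\lesssim\frac{D^2}{hK}+\frac G{K^2}+\frac{\tau^2G^2h}n.$$
Substituting $h$ proves Theorem 4.4. ∎

### A.3 Arbitrary Permutations

A constrained MD step from $x$ to $x^+$ with subgradient $g$ satisfies $\|x^+-x\|\le\eta G$. It also satisfies
$$\eta\langle g,x-z\rangle\le B(z,x)-B(z,x^+)+\eta^2G^2/2\qquad\text{for all }z\in\mathcal X.$$
Every query point of epoch $k$ is within $Gh_k$ of $x_{k+1}$. Hence
$$h_k(F(x_{k+1})-F(z))\le B(z,x_k)-B(z,x_{k+1})+2G^2h_k^2.$$
Let $H_k=\sum_{j\ge k}h_j$ and $\bar{\mathcal E}_k=H_k^{-1}\sum_{j\ge k}h_j\mathcal E(x_{j+1})$. The choice $z=x_*$ gives $\bar{\mathcal E}_1\le D^2/H_1+2G^2h$. The choice $z=x_{k+1}$ in the epochs after $k$ gives
$$\bar{\mathcal E}_{k+1}-\bar{\mathcal E}_k=\frac{h_k}{H_k}\big(\bar{\mathcal E}_{k+1}-\mathcal E(x_{k+1})\big)\le\frac{2G^2h_k^2}{H_k}.$$
Under (1), $\sum_kh_k^2/H_k\le4h$. Thus $\mathcal E(x_{K+1})=\bar{\mathcal E}_K\le4D^2/(hK)+10G^2h$, which proves Proposition 4.5. ∎

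### A.4 Lower Bounds

By rescaling the components and the stepsizes, we may assume $G=4$ and $\eta_k\le1$. Use the instance of Section B.2 and the terminology of Lemma B.2. Let $L$ be the logarithm of the product of all lift factors during the run.

*Step 1: the total lift is small.* Call the moment after step $n_k$ of a long epoch $k$ its *handover*. The handover of $k=0$ is the start of the run.

For $k\in\mathcal K$, consider the steps from its handover to the next handover, or to the end of the run if there is none. Let $Y_k$ be $a_k$ times the total stepsize of those steps whose index lies in $S_k$. During this period, $w(C_k)$ starts at $N^{-26}$ or more and ends at $N^3$ or less. Hits reduce its logarithm by at most $Y_k$. So the period contributes at most $29\log N+Y_k$ to $L$, and
$$L\le29(K+1)\log N+\sum_{k\in\mathcal K}Y_k.$$

We bound $\mathbb E\sum_kY_k$ epoch by epoch. A short epoch $j$ contributes at most $\varepsilon_Kh_j\le4\theta\varepsilon_K$.

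In a long epoch $j$, the steps after the handover contribute nothing, because the indices in $S_j$ have already been used. Let $k$ be the element of $\mathcal K$ preceding $j$. The permutation $\sigma_j$ is independent of $S_k$, so the first $n_j$ steps contribute in expectation
$$\varepsilon_k\eta_jn_j\le\varepsilon_k(h_j\varepsilon_j+3+\theta)\le\varepsilon_{j-1}\varepsilon_jh_j+4\theta\varepsilon_K.$$
Since $\varepsilon_{j-1}\varepsilon_jh_j=\frac\Lambda4(\varepsilon_j-\varepsilon_{j-1})$, summation gives
$$\mathbb E\sum_kY_k\le\varepsilon_K\Big(\frac\Lambda4+4K\theta\Big)\le\frac\Lambda{1000}.$$
By Markov's inequality, with probability at least $1/2$,
$$L\le\frac{58\Lambda}{1000}+\frac{2\Lambda}{1000}\le\frac\Lambda{16}.$$
We work on this event from now on.

*Step 2: old groups disappear.* Each epoch contains exactly $s_k$ indices from $S_k$. The total exponent of the hits on block $k$ is therefore at most
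$$\sum_{j>k}\eta_js_ka_k=\varepsilon_k(H_{k+1}-H_{K+1})\le\Lambda/4.\tag{6}$$
Consequently, at all times after epoch $k$,
$$w(Z_k\setminus C_k)\le e^{-\Lambda+L+\Lambda/4}\le e^{-\Lambda/2}<N^{-26}e^{-\Lambda/4}\le w(C_k).$$
So every hit has $\kappa=1$, and the total exponent equals the left side of (6).

Call $k\in\mathcal K$ *old* if $H_{k+1}\ge2H_{K+1}$. For old $k$ this exponent is at least $\Lambda/8$. At the end of the run, therefore,
$$w(C_k)\le N^3e^{L-\Lambda/8}\le N^3e^{-\Lambda/16}.$$
Let $x=x_{K+1}$. Let $\mu$ be its total mass on the old groups $C_k$ and on all the sets $Z_k\setminus C_k$. The total weight is at least $N^2$, and $e^{-\Lambda/16}\le N^{-62}$. Since $\rho\ge1/(2\Lambda)\ge N^{-2}/2$, we get
$$\mu\le4N^2e^{-\Lambda/16}\le\rho/4.$$

*Step 3: the remaining groups have large loss.* If $k$ is not old, then $\varepsilon_k\ge\varepsilon_K/2$. The $s_k$ components in $S_k$ contribute at least $\varepsilon_k[\chi_{k,S_k}(x)]_+$ to $F(x)$. Hence
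$$F(x)-F_*\ge[\rho-x(Z)]_++\frac{\varepsilon_K}2\big(x(Z)-2\mu\big)\ge\frac{\varepsilon_K\rho}4.$$
The expected gap is thus at least $\varepsilon_K\rho/8$.

Finally, $\varepsilon_K=\frac\Lambda{4000(\Lambda+K\theta)}$ is at least $1/8000$ when $\theta=1$, and at least $1/(8000K)$ when $\theta=\Lambda$. Substituting $\rho$ proves both parts of Theorem 4.6. ∎

## B Theoretical Analysis

### B.1 Core Lemma for Dual Averaging

By optimality of $x_*$, there are subgradients $g_i^*\in\partial f_i(x_*)$ whose mean $g^*$ satisfies $-g^*\in\partial\psi(x_*)$. Define
$$b_i(x)=f_i(x)-f_i(x_*)-\langle g_i^*,x-x_*\rangle,\qquad\varphi(x)=\psi(x)-\psi(x_*)+\langle g^*,x-x_*\rangle.$$
These functions are convex and nonnegative. Each $b_i$ is $2G$-Lipschitz, and $\mathcal E=\frac1n\sum_ib_i+\varphi$.

Let $\Phi_k^t$ be the DA model minimized by $x_k^t$, and let $V_k^t(z)=\Phi_k^t(z)-\Phi_k^t(x_k^t)$. Strong convexity gives $V_k^t(z)\ge\frac12\|z-x_k^t\|^2$ on $\operatorname{dom}\psi$. Set $V_{K+1}^1=V_K^{n+1}$ and $\eta_{K+1}=0$. With $\mathbb E_k$ denoting expectation given the first $k-1$ epochs, define
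$$U_k(z)=V_k^1(z)+\eta_k\varphi(x_k),\qquad y_k=\frac1n\sum_{t=1}^n\mathbb E_k[x_k^t],$$
$$\beta_k=\frac1n\sum_{t=1}^n\mathbb E\big[(b_{\sigma_k^t}+\varphi)(x_k^t)\big],\qquad\alpha_k=\tau^2G^2\eta_k.$$

**Lemma B.1.** *Run DA with RR and nonincreasing stepsizes. For every $k\in[K]$ and every $z\in\operatorname{dom}\psi$ determined by the first $k-1$ epochs:*

(a) $\mathbb EU_{k+1}(z)\le\mathbb EU_k(z)+h_k\big(\mathbb E\,\mathcal E(z)-\beta_k+C\sqrt{\alpha_k(\beta_k+\alpha_k)}\big)$.

(b) $\mathbb E\,\mathcal E(y_k)\le\beta_k+C\sqrt{\alpha_k(\beta_k+\alpha_k)}$.

(c) $\mathbb EU_k(y_k)\lesssim h_k\big(\beta_k+G\sqrt{h_k(\beta_k+\alpha_k)}\big)$.

(d) $\mathbb E\,\mathcal E(x_{k+1})\lesssim\beta_k+\alpha_k+G^2h_k$.

(e) *For EG,* $\mathbb EU_k(y_k)\lesssim\lambda(1+Gh_k)h_k(\beta_k+\alpha_k)$, *where* $\lambda=(1+\log n)^2$.

*Proof.* All right sides are concave in $\beta_k$. By Jensen's inequality, it suffices to prove the claims conditionally on the first $k-1$ epochs. We do so and drop the index $k$. Put
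$$\beta^t=\mathbb E(b_{\sigma^t}+\varphi)(x^t),\qquad r^2=h(\beta+\alpha).$$

*One step.* Let $\zeta_i=g_i^*-g^*$ and $\ell_t(x)=\langle\nabla f_{\sigma^t}(x^t)-g^*,x\rangle+\varphi(x)$. The linear part of $\ell_t$ has dual norm at most $2G$. Convexity of $b_{\sigma^t}$ gives, for every $z\in\operatorname{dom}\psi$,
$$\ell_t(z)-\ell_t(x^t)\le(b_{\sigma^t}+\varphi)(z)-(b_{\sigma^t}+\varphi)(x^t)+\langle\zeta_{\sigma^t},z-x^t\rangle.\tag{7}$$
The models $\Phi^{t+1}$ and $\Phi^t+\eta\ell_t$ differ by a constant. Hence $V^{t+1}=V^t+\eta\ell_t-\min(V^t+\eta\ell_t)$.

This minimum is at most $\eta\ell_t(x^t)$. It is attained at $x^{t+1}$, so it is at least
$$\tfrac12\|x^{t+1}-x^t\|^2+\eta\ell_t(x^{t+1})\ge\eta\ell_t(x^t)-2\eta^2G^2+\eta\big(\varphi(x^{t+1})-\varphi(x^t)\big).$$
Thus, pathwise and for every $z\in\operatorname{dom}\psi$,
$$0\le V^{t+1}(z)-V^t(z)-\eta\big(\ell_t(z)-\ell_t(x^t)\big)\le2\eta^2G^2+\eta\big(\varphi(x^t)-\varphi(x^{t+1})\big).\tag{8}$$
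The left inequality is specific to DA.

*Movement within the epoch.* Fix $s<t\le n+1$, and let $R^2=\max_{s\le u\le t}\mathbb EV^u(x^s)$. The point $x^s$ depends only on $\sigma^1,\dots,\sigma^{s-1}$. Therefore $\mathbb E(b_{\sigma^u}+\varphi)(x^s)=\beta^s$ for all $s\le u\le n$.

Apply Lemma C.1 to the family $(\zeta_i)$. For $s\le u<t$,
$$\mathbb E\langle\zeta_{\sigma^u},x^s-x^u\rangle=\mathbb E\langle M_u,x^s-x^u\rangle\le\sqrt2\,\mu_uR.$$
Sum (7) and the upper bound in (8), starting at step $s$, with $z=x^s$. Drop the nonpositive terms and use $\mathbb E\varphi(x^s)\le\beta^s$. This gives
$$R^2\le2\eta(t-s)\beta^s+C\sqrt{h\alpha}\,R+2h\alpha.$$
Hence $R^2\lesssim\eta(t-1)\beta^s+h\alpha$. Averaging over $s<t$ yields
$$\frac1{t-1}\sum_{s<t}\mathbb E\|x^s-x^t\|^2\le\frac2{t-1}\sum_{s<t}\mathbb EV^t(x^s)\lesssim r^2\qquad(2\le t\le n+1).\tag{9}$$

*Sampling error.* Let $(\xi_i)$ be any fixed family as in Lemma C.1. Put $c_t=\mathbb E\langle\xi_{\sigma^t},x^t\rangle$ and $\bar c_t=\frac1t\sum_{s\le t}c_s$. Then $c_1=0$, and $c_s=\mathbb E\langle M_t,x^s\rangle$ whenever $s\le t$. Hence
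$$\bar c_t-\bar c_{t-1}=\frac1{t(t-1)}\sum_{s<t}\mathbb E\langle M_t,x^t-x^s\rangle.$$
By (9), this is at most $Cr\mu_t/t$ in absolute value. Summing over $t$ gives
$$\Big|\frac1n\sum_{t=1}^n\mathbb E\langle\xi_{\sigma^t},x^t\rangle\Big|\lesssim\frac{\tau Gr}{\sqrt n}=\sqrt{\alpha(\beta+\alpha)}.\tag{10}$$

*Part (a).* Sum (7) and (8) over the epoch and apply (10) with $\xi_i=\zeta_i$. The $\varphi$ terms in (8) telescope. They are accounted for by $U$, because $\varphi\ge0$ and $\eta_{k+1}\le\eta_k$.

*Part (b).* Choose $p_i\in\partial b_i(y)$. Let $\bar p$ be their mean and put $\xi_i=p_i-\bar p$. Then
$$b_{\sigma^t}(x^t)\ge b_{\sigma^t}(y)+\langle\bar p,x^t-y\rangle+\langle\xi_{\sigma^t},x^t-y\rangle.$$
Average over $t$ and take expectations. The middle term vanishes by the definition of $y$, and (10) bounds the last term. Jensen's inequality gives $\varphi(y)\le\frac1n\sum_t\mathbb E\varphi(x^t)$, which completes this part.

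*Part (c).* Sum the left inequality of (8) over the steps $s<t$ with $z=x^t$. Since $V^t(x^t)=0$ and $\varphi\ge0$,
$$V^1(x^t)\le\eta\sum_{s<t}\big(2G\|x^s-x^t\|+\varphi(x^s)\big).$$
By (9), $\mathbb EV^1(x^t)\lesssim Ghr+h\beta$. The claim follows from convexity of $V^1$ and $\eta\varphi(x^1)\le h\beta$.

*Part (d).* The points $x^t$ and $x^{n+1}$ minimize $\Phi^t$ and $\Phi^t+\eta\sum_{u\ge t}\ell_u$, respectively. Hence $\sum_{u\ge t}\ell_u(x^{n+1})\le\sum_{u\ge t}\ell_u(x^t)$, which implies
$$\varphi(x^{n+1})\le\varphi(x^t)+2G\|x^{n+1}-x^t\|.$$
The same inequality holds for $b_{\sigma^t}$ by Lipschitz continuity. Add the two, average over $t$ and use (9). We get $\mathbb E\,\mathcal E(x^{n+1})\le\beta+CGr\lesssim\beta+\alpha+G^2h$.

*Part (e).* For EG, $V^t(z)=\mathrm{KL}(z\,\|\,x^t)$. Let $q^t$ be the coordinatewise square root of $x^t$, and let $\bar q^{\,t}=\frac1t\sum_{s\le t}q^s$. Since $\|q^s-q^t\|_2^2\le\mathrm{KL}(x^s\|x^t)$, inequality (9) gives $\mathbb E\|q^t-\bar q^{\,t-1}\|_2^2\lesssim r^2$. For $t\ge2$,
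$$q^t-q^1=(q^t-\bar q^{\,t-1})+\sum_{u=2}^{t-1}\frac{q^u-\bar q^{\,u-1}}u.$$
Therefore $\mathbb E\|q^t-q^1\|_2^2\lesssim\lambda r^2$.

Every coordinate ratio $v=x_j^t/x_j^1$ is at most $e^{2Gh}$. For all $v>0$ we have the elementary bound $v\log v-v+1\lesssim(1+[\log v]_+)(\sqrt v-1)^2$. Hence $V^1(x^t)\lesssim(1+Gh)\|q^t-q^1\|_2^2$. Conclude as in part (c). ∎

### B.2 The Hard Instance

**Parameters.** Let
$$N=nK,\qquad\Lambda=1000K\log N,\qquad\rho=\min\Big\{\frac12,\frac{D^2}{4\Lambda}\Big\}.$$
Since $n\ge2000$, we have $\Lambda+1\le N^2$. Set $\theta=1$ for part (a) of Theorem 4.6 and $\theta=\Lambda$ for part (b).

Call epoch $k$ *long* if $h_k\ge4\theta$, and *short* otherwise. Let $\mathcal K$ consist of $0$ and the long epochs. For $0\le k\le K$ define
$$H_{k+1}=1000(\Lambda+K\theta)+\sum_{j>k}h_j,\qquad\varepsilon_k=\frac\Lambda{4H_{k+1}},\qquad s_k=\lceil n\varepsilon_k\rceil,\qquad a_k=\frac{n\varepsilon_k}{s_k}\le1.$$
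The sequence $\varepsilon_k$ is nondecreasing and at most $1/4000$.

**Coordinates.** There are $O(nK)$ coordinates:

- a neutral coordinate $o$ and two clock coordinates $u,v$;
- memory coordinates $(k,0),(k,1),\dots,(k,n)$ for each long epoch $k$;
- a block $Z_k$ of $p=O(n)$ coordinates for each $k\in\mathcal K$.

Let $Z=\bigcup_kZ_k$. For $S\subseteq[n]$, let $C_{k,S}\subset Z_k$ be a copy of the set $C_S$ from Lemma C.2.

**Losses.** Put $\chi_{k,S}(x)=x(C_{k,S})-x(Z_k\setminus C_{k,S})$, and define
$$R(x)=[\rho-x(Z)]_+,\qquad Q_i(x)=\sum_{k\in\mathcal K}a_k\max_{S\ni i}\,[\chi_{k,S}(x)]_+.$$

**Recorder.** Number all steps of the run by $t\in[N]$, and let $\eta_{(t)}$ be the stepsize of step $t$. Define $c_1=1$ and
$$c_{t+1}=c_t\exp\big(-\eta_{(t)}N^{-2}(2c_t+c_t^2)\big).$$
The *instruction* $m_{t,i}(x)$ is the following linear form:

- $x_{(k,i)}$, if $t$ is one of the steps $2,\dots,s_k+1$ of a long epoch $k$;
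- $x_{(k,0)}$, if $t$ is the last step of a long epoch $k$;
- $0$ otherwise.

Define
$$W_i(x)=\max_{t\in[N]}\big[N^{-2}(2c_tx_u-c_t^2x_v)+N^{-9}m_{t,i}(x)\big]_+.$$

**Pump.** For a long epoch $k$, let $\gamma_k=1-\exp(-\eta_kN^{-9})$. Since $4/N\le\eta_k\le1$, we have $\gamma_k\in[N^{-10},N^{-9}]$. For $S\subseteq[n]$ with $|S|=s_k$, define the *trigger*
$$T_{k,S}(x)=N^{-15}\Big[\Big(s_k(1-\gamma_k)+\frac{\gamma_k}2\Big)x_{(k,0)}-\sum_{j\in S}x_{(k,j)}\Big].$$
Let $P(x)=\max_{k,S}[T_{k,S}(x)-x(C_{k,S})]_+$, with $P=0$ if no epoch is long.

**The two problems.**

- For part (a), take $f_i=R+Q_i+W_i$ and $\mathcal X=\{x\in\Delta:P(x)=0\}$.
- For part (b), take $f_i=R+Q_i+W_i+P$ on $\Delta$.

Each of the four functions is convex, nonnegative and 1-Lipschitz in $\ell_1$. So $G=4$ is valid.

**Initial point and minimizer.** We represent iterates by positive weights $w$, with $x=w/\|w\|_1$. Fix a set $S_0$ of size $s_0$ and put $C_0=C_{0,S_0}$.

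Initially $w_o=N^2$, and all clock and memory weights equal $1$. The set $C_0$ carries total weight $1$, spread evenly. Every other coordinate of $Z$ has weight $e^{-\Lambda}/p$. The total weight is at most $2N^2$. All triggers are negative, so $x_1\in\mathcal X$.

Let $x_*$ put mass $1-\rho$ on $o$ and spread mass $\rho$ evenly over $Z_0$. All four functions vanish at $x_*$. So $x_*$ is feasible, it minimizes every component, and $F_*=0$. Moreover,
$$\mathrm{KL}(x_*\|x_1)\le\log2+\rho\big(\Lambda+\log(2N^2)\big)\le1+2\rho\Lambda\le D^2.$$

**The trajectory.** For a long epoch $k$, define
$$S_k=\{\sigma_k^2,\dots,\sigma_k^{s_k+1}\},\qquad C_k=C_{k,S_k},\qquad n_k=s_k+1+\lceil\theta/\eta_k\rceil.$$
Since $\theta/\eta_k\le n/4$, we have $n_k<n$.

**Lemma B.2.** *In both problems, the following hold for all permutations, all choices of subgradients and all $k\in\mathcal K$.*

*(i) The weights in $Z_k$ change only through three operations.*

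- **Lift:** *all weights in $Z$ are multiplied by a common factor in $[1,e]$.*
- **Pump:** *during epoch $k$, the weights in $C_k$ are multiplied by a common factor of at least $1$.*
- **Hit:** *at each step of an epoch $j>k$ whose index lies in $S_k$, the weights in $C_k$ are multiplied by $e^{-\kappa\eta_ja_k}$ and those in $Z_k\setminus C_k$ by $e^{\kappa\eta_ja_k}$. Here $\kappa\in[0,1]$, and $\kappa=1$ if $w(C_k)>w(Z_k\setminus C_k)$.*

*(ii) After step $n_k$ of a long epoch $k$, we have $w(C_k)\ge N^{-26}$.*

*(iii) At all times, the total weight outside $Z$ lies in $[N^2,2N^2]$, and $w(C_k)\le N^3$.*

*Proof.* A gradient step multiplies $w$ coordinatewise by $e^{-\eta g}$. The KL projection onto a violated constraint $\langle a,x\rangle\le0$ multiplies $w$ by $e^{-\nu a}$, where $\nu>0$ makes the constraint tight. The functions $Q_i$, $W_i$ and $P$ are positively homogeneous, so their subdifferentials at $x$ and at $w$ coincide.

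We verify the description below by induction over the steps. The induction hypothesis includes that all memory weights are at most $2$.

*The recorder executes the correct instruction.* Only $W_i$ acts on the clock. Suppose that every earlier step used its own piece of $W_i$. Then before step $t$ we have $w_u/w_v=c_t\in[\frac12,1]$ and $w_v\in[1,2]$. Piece $t'$ has the value
$$N^{-2}w_v\big(c_t^2-(c_t-c_{t'})^2\big)+N^{-9}m_{t',i}(w).$$
Piece $t$ is positive. It strictly exceeds every other piece with the same instruction, because $(c_t)$ is strictly decreasing.

The instruction changes from one step to the next only if the earlier step belongs to a long epoch. Such a step has stepsize at least $4/N$, so it decreases $c$ by at least $N^{-3}$. A piece with a different instruction therefore loses at least $N^{-8}$ in the first term. It gains at most $2N^{-9}$ in the second. So piece $t$ is the unique active piece.

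Consequently, in a long epoch $k$ the recorder multiplies $w_{(k,j)}$ by $1-\gamma_k$ for each $j\in S_k$. In the last step it multiplies $w_{(k,0)}$ by $1-\gamma_k$.

*Only one trigger becomes positive.* The pump, meaning the subgradient of $P$ or the projection, can only decrease $w_{(k,0)}$ and increase the other memory weights. So it can only decrease triggers.

If some $j\in S$ has not been recorded, then $T_{k,S}(w)\le-N^{-15}\gamma_k/2$. After the last step of epoch $k$, we have $w_{(k,0)}\le1-\gamma_k\le w_{(k,j)}$ for all $j\in[n]$, so every $T_{k,S}$ is negative from then on.

The only trigger that can be nonnegative is thus $T\triangleq T_{k,S_k}$, between the end of the recording and the end of epoch $k$. Its initial value is $N^{-15}\gamma_k/2\le N^{-24}$. In problem (a), projecting onto this one constraint leaves all other constraints satisfied. It is therefore the projection onto $\mathcal X$.

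*Proof of (i).* The function $R$ produces lifts. By the previous paragraph, pumps act on $Z_k$ only through $C_k$, and only during epoch $k$.

Until the first pump, a block $Z_k$ with $k\ge1$ is uniform, so all $\chi_{k,S}$ are negative. Afterwards, and always for $k=0$, it has one weight $q'$ on $C_k$ and one weight $q$ elsewhere. We have $q'\ge q$. Indeed, only a hit with $\kappa>0$ decreases $q'/q$. Such a hit requires $w(C_k)\ge w(Z_k\setminus C_k)$, hence $q'/q>2$. It reduces the ratio by a factor of at most $e^{1/2}<2$, since the normalization $G=4$ gives $\eta_j\le1/4$.

For $S\ne S_k$, Lemma C.2 now gives
$$\chi_{k,S}(w)=q\,(2|C_{k,S}|-p)+(q'-q)\big(2|C_{k,S}\cap C_k|-|C_k|\big)<0.$$
So $Q_i$ acts on block $k$ only when $i\in S_k$, and then only through $\chi_{k,S_k}$. These indices do not occur again in epoch $k$ after the recording. This gives the stated form of a hit.

*Proof of (ii).* The weight $w(C_k)$ starts above $e^{-\Lambda}/5$ and does not decrease before the end of epoch $k$. The pump acts only while $w(C_k)\le T(w)\le N^{-24}$. In problem (a) it stops at equality. In problem (b) each step adds at most $1$ to its exponent. The total exponent is therefore at most $\Lambda+1\le N^2$.

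It follows that the memory weights stay below $2$. It also follows that the pump changes the bracket in $T$ by at most $3n^2N^2N^{-15}\le\gamma_k/4$. Hence $T(w)\ge N^{-26}$ from the end of the recording until the last step of the epoch.

In problem (a), feasibility gives $w(C_k)\ge N^{-26}$ as soon as the recording ends. In problem (b), each later step with $w(C_k)<N^{-26}$ multiplies $w(C_k)$ by at least $e^{\eta_k}$. So this level is reached within $\lceil\Lambda/\eta_k\rceil$ steps.

*Proof of (iii).* The weight $w_o=N^2$ never changes. There are at most $2N+2$ clock and memory coordinates, each of weight at most $2$. This proves the first claim.

A nontrivial lift requires $x(Z)\le\rho\le\frac12$, hence $w(C_k)\le2N^2$ before the step. A pump requires $w(C_k)\le1$. A gradient step multiplies $w(C_k)$ by at most $e^2$, and a nontrivial projection leaves the pumped group at weight at most $1$. Thus $w(C_k)\le2e^2N^2\le N^3$. ∎

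## C Technical Lemmas

**Lemma C.1.** *Let $\xi_1,\dots,\xi_n$ satisfy $\sum_i\xi_i=0$ and $\|\xi_i\|_*\le4G$. For a uniform permutation $\sigma$, define*
$$M_t=\frac1{n-t+1}\sum_{u\ge t}\xi_{\sigma^u},\qquad\mu_t=\big(\mathbb E\|M_t\|_*^2\big)^{1/2}.$$
*For $s\le t$, both $\xi_{\sigma^t}$ and $M_t$ have conditional mean $M_s$ given $\sigma^1,\dots,\sigma^{s-1}$. Moreover,*
$$\sum_{t=1}^n\mu_t\lesssim\tau G\sqrt n,\qquad\sum_{t=1}^n\frac{\mu_t}t\lesssim\frac{\tau G}{\sqrt n}.$$

*Proof.* Given the first $s-1$ indices, each later index is uniform on the unused ones. This proves the first claim.

For the second, we use the comparison argument of Hoeffding (1963). Draw $J_1,\dots,J_m$ independently and uniformly from $[n]$. Complete their set of values at random to a set $S$ of size $m$. By symmetry, $S$ is uniform and $\mathbb E[\sum_j\xi_{J_j}\mid S]=\sum_{i\in S}\xi_i$. Jensen's inequality gives
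$$\mathbb E\Big\|\sum_{i\in S}\xi_i\Big\|_*^2\le16\tau^2G^2m.$$
The sums over the used and the unused indices are opposite. Hence
$$\mu_t\le4\tau G\,\frac{\sqrt{\min\{t-1,\ n-t+1\}}}{n-t+1}.$$
Summing separately over $t\le n/2$ and $t>n/2$ proves both bounds. ∎

**Lemma C.2.** *For some $p=O(n)$ there are sets $C_S\subset[p]$, indexed by $S\subseteq[n]$, such that $p/5<|C_S|<p/3$ for all $S$, and $|C_S\cap C_{S'}|<p/10$ whenever $S\ne S'$.*

*Proof.* Put each element in each set independently with probability $1/4$. The expected sizes are $p/4$, and the expected intersections are $p/16$. By Hoeffding's inequality, each condition fails with probability at most $2e^{-cp}$. There are at most $4^n$ conditions, so all hold with positive probability when $p$ is a sufficiently large multiple of $n$. ∎
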